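\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{algorithm,algorithmic}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{fact}{Fact}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\RV}{\mathrm{RV}}
\newcommand{\MWM}{\mathrm{MWM}}
\newcommand{\cert}{\mathrm{cert}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\title{Secretary Roommate Matching With Large Rooms\\ and No Rejections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In online roommate matching, $n$ persons arrive in a uniformly random order and
each must be given a bed on arrival. The welfare is the sum of non-negative room
valuations and of non-negative mutual utilities between persons who share a room.
Constant competitive ratios are known for double rooms, and the ratio $O(c^2)$ is
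known for rooms of capacity $c$. We show that the loss is at most logarithmic,
however large the rooms are. For arbitrary capacities between $2$ and $c$, we give
an $O(\min\{c,\log n\})$-competitive algorithm. The bound $O(c)$ is attained in
polynomial time, while the bound $O(\log n)$ uses unbounded computation. For $m$
rooms of capacity $c$, we prove a lower bound of
$\Omega(\min\{c,\log m/\log\log m\})$, even with $0/1$ utilities and with
rejections allowed. Thus, with equal capacities, the optimal ratio is $\Theta(c)$
for $c\le \log n/\log\log n$. From there up to $c=n^{1-\alpha}$, for any fixed
$\alpha>0$, it equals $\log n$ up to a factor $O(\log\log n)$.
\end{abstract}

\section{Introduction}
Many resources that are allocated online are shared. Students are placed in
dormitories and classes, and new employees are placed in teams. The value of such
an allocation depends on who ends up together. Each placement has to be made before
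the person's future companions are known, and turning her away is often not an
option.

The roommate market of \citet{chan2016} is a basic model of this situation. Each
person has a valuation for each room, and each pair of persons has a mutual utility
for sharing a room. \citet{huzhang2017} introduced its online version in the
secretary model, where the utilities are arbitrary non-negative numbers and the
arrival order is uniformly random. They obtained a constant competitive ratio for
rooms with two beds, and the ratio $O(c^2)$ for rooms with $c$ beds.
\citet{goyal2022} improved the constant for two beds to $7.96$ as part of a study
of secretary matching with no rejections. He presented the problem as a model of
resource sharing with positive externalities, and asked for lower bounds.

With two beds per room, the mutual utilities that count form a matching, so
secretary matching algorithms apply. With large rooms, the algorithm has to
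partition a weighted graph into dense parts while the graph is being revealed. A
matching may then hold only a $1/(c-1)$ fraction of the optimum, and $c$ may be
polynomial in $n$. This leads to the question studied here: how much welfare must
an online algorithm lose when many persons share each resource?

The answer has two regimes. Up to capacity $\log n/\log\log n$, the loss is linear
in the capacity, so no algorithm has a guarantee that beats pairing people up by
more than a constant factor. Beyond that point the loss essentially stops growing.
It is $O(\log n)$ for rooms of any size.

\subsection{Related Work}
Secretary matching on bipartite graphs was introduced by \citet{korula2009}, whose
$8$-competitive algorithm we use as a subroutine. With rejections, the optimal
ratio is $e$ on bipartite graphs \citep{kesselheim2013} and $12/5$ on general
graphs \citep{ezra2020}. \citet{goyal2022} gave constant ratios for both problems
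with no rejections.

Online coalition formation was studied by \citet{flammini2021} in adversarial
order. \citet{bullinger2023} studied it in random order, with signed utilities and
unbounded coalitions. Using a matching in place of larger coalitions, at a loss
linear in their size, is a standard idea \citep{bullinger2023,levinger2023}, and
our $O(c)$ bound is a direct application of it. \citet{feldman2017} studied
secretary problems with complementarities, with guarantees that depend on the
number of elements with which one element can interact.

The work closest to ours in technique concerns secretary problems with
downward-closed constraints. \citet{babaioff2007} proved a lower bound of
$\Omega(\log n/\log\log n)$ using disjoint groups of unpredictable value. Our lower
bound uses overlapping groups of this kind. \citet{rubinstein2016} gave an
$O(\log n)$-competitive algorithm for $0/1$ values. We use two of his ideas: a
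union bound over everything that the algorithm might select, and, from his prophet
algorithm, a potential that pays a polynomial factor in probability for each
commitment. \citet{rubinstein2026} obtained $O(\log n)$ for general values and for
XOS objectives (maxima of additive functions) by making big decisions first, and we
follow this principle too. See \citet{zhang2026} for later work on these problems.

These results do not cover roommate matching. Mutual utility is supermodular rather
than XOS, and each arrival requires a choice among many rooms. Moreover, selecting
a random $1/\log n$ fraction of the persons preserves only a $1/\log^2 n$ fraction
of the pairs.

\subsection{Our Contributions}
We prove the following for non-negative utilities and uniformly random arrivals.
\begin{enumerate}
\item For arbitrary, possibly unequal, capacities of at least $2$, there is an
$O(\log n)$-competitive algorithm with no rejections (Theorem~\ref{thm:main}).
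This is our main result. The algorithm does not run in polynomial time, and
Section~\ref{sec:conclusion} explains why this should be expected.
\item For capacities between $2$ and $c$, there is a polynomial-time
$O(c)$-competitive algorithm with no rejections (Theorem~\ref{thm:small}).
\item For $m$ rooms of capacity $c$, every algorithm has ratio
$\Omega(\min\{c,\log m/\log\log m\})$. For fixed $c$ and $m\to\infty$, the ratio is
at least $c/2-o(1)$ (Theorem~\ref{thm:lower}). These bounds hold with unbounded
computation, with rejections, and for persons drawn independently from a known
distribution.
\end{enumerate}
To our knowledge, the first result is the first polylogarithmic guarantee for rooms
of unrestricted size, and the third is the first lower bound that grows with the
capacity. We make no attempt to optimize the constants in the upper bounds.

The main algorithm seats a small set of \emph{leaders} and then matches later
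arrivals, the \emph{followers}, to beds around them. Only the leaders are thinned
by a logarithmic factor, so that factor is paid once. The difficulty is that
leaders are chosen using a sample, and they may fit the sample without fitting
anyone who is still to come. Lemma~\ref{lem:key} is the main step in ruling this
out. It uses a correlation inequality to show that a suitable soft maximum over
subsets of the sample predicts the supply of good future leaders, simultaneously in
all states that the algorithm can reach.

\section{Model and Preliminaries}
An algorithm is $\rho$-competitive if its expected welfare is at least $\OPT/\rho$
on every instance, where $\OPT$ is the offline optimum. The expectation is over the
arrival order and the algorithm's random choices.

\subsection{No-Rejection Roommate Matching}
There is a set $V$ of $n$ persons and a known set of $n$ beds, divided into $m$
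rooms. Every room has at least $2$ and at most $c$ beds. Person $v$ has a valuation
$r(v,b)\ge0$ for the room that contains bed $b$. Two persons $v,v'$ have a mutual
utility $u(v,v')=u(v',v)\ge0$, and we set $u(v,v)=0$. Persons arrive in a uniformly
random order. An arriving person reveals her room valuations and her mutual
utilities with all earlier persons. She must then be given a free bed, irrevocably.
The welfare is the sum of the persons' valuations for their rooms and of $u(v,v')$
over all unordered pairs that share a room.

Single rooms have to be excluded. Suppose that all rooms but one double room are
single, and that only one pair has positive utility. The earlier member of that
pair cannot be recognized when she arrives, so the ratio is $\Omega(n)$.

Let $\RV$ be the largest total room valuation of an allocation, and let $W$ be the
largest total mutual utility. Then $\max\{\RV,W\}\le\OPT\le\RV+W$. Let $\MWM$ be
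the maximum weight of a matching on $V$ with edge weights $u$. A \emph{placement}
is a pair of a person and a bed. For a set $P$ of placements, let
\[
w(x,b;P)=\sum_{(y,a)\in P} u(x,y)\,\mathbf 1[\text{$a$ and $b$ are in the same room}].
\]

A uniformly random allocation is $n$-competitive. In the upper bounds we may
therefore assume that $n$ exceeds a sufficiently large absolute constant.

\subsection{Tools}
\begin{fact}[\citealp{korula2009}]\label{fact:kp}
Consider a bipartite graph with non-negative edge weights. One side is offline, and
the other side has known size and arrives in a uniformly random order. There is a
polynomial-time $8$-competitive matching algorithm that may leave vertices
unmatched.
\end{fact}

\begin{fact}[\citealp{harris1960}]\label{fact:harris}
Let $G$ be a random subset of a finite set, with elements included independently.
If $g$ is non-increasing and $h$ is non-decreasing under inclusion, then
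$\E[g(G)h(G)]\le\E[g(G)]\,\E[h(G)]$.
\end{fact}

\begin{fact}\label{fact:degree}
A non-negatively weighted graph of maximum degree at most $\Delta$ has a matching
with at least a $1/(2\Delta)$ fraction of its weight.
\end{fact}

Fact~\ref{fact:degree} follows from greedy edge coloring. We also use two Chernoff
bounds. If $\xi$ is a sum of independent $[0,1]$-valued variables and $t\ge0$, then
\begin{equation}\label{eq:chernoff}
\P[\xi\le \E\xi/2]\le e^{-\E\xi/8}
\qquad\text{and}\qquad
\P[\xi\le \E\xi/2-t]\le e^{-t}.
\end{equation}
The second follows from $\E e^{-\xi}\le e^{-(1-1/e)\E\xi}$ and Markov's inequality.

\section{Online Roommate Matching in Small Rooms}\label{sec:small}
All our algorithms follow the template \textsc{Alg1}. It draws $n$ independent
uniform numbers in $[0,1]$ and treats the $i$th smallest as the time of the $i$th
arrival. The persons then have independent uniform arrival times. Let $X,G,Y,Z$ be
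the sets of persons who arrive in
\[
[0,\tfrac1{16}),\qquad[\tfrac1{16},\tfrac2{16}),\qquad
[\tfrac2{16},\tfrac3{16}),\qquad[\tfrac3{16},\tfrac4{16}),
\]
respectively. A \emph{leader rule} seats some persons of $Y$ online, and the
persons of $Z$ are the followers. The samples $X$ and $G$ are needed only in
Section~\ref{sec:large}.

\begin{algorithm}[ht]
\caption{\textsc{Alg1}, with a given leader rule}
\begin{algorithmic}[1]
\STATE Independently put each bed in $B_1$ with probability $1/4$, put it in $B_2$
with probability $1/4$, and otherwise call it \emph{spare}.
\STATE Give spare beds to the persons of $X$ and $G$.
\STATE Run the leader rule on $Y$. It gives beds of $B_1$ to some persons; call
these placements $\sigma$. Give spare beds to the other persons of $Y$.
\STATE Match $Z$ to $B_2$ by Fact~\ref{fact:kp}, with weights
$r(x,b)+w(x,b;\sigma)$. Give spare beds to the persons left unmatched.
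\STATE After time $1/4$, or once a spare bed is needed and none is left, give
arbitrary free beds.
\end{algorithmic}
\end{algorithm}

We analyze the idealized run in which spare beds never run out. Let $M(\sigma)$ be
the maximum weight of a matching between $Z$ and $B_2$ under the weights of line~4.

\begin{lemma}\label{lem:template}
For every leader rule, \textsc{Alg1} has expected welfare at least
$\E M(\sigma)/8-e^{-n/16}\OPT$. Moreover, $\E M(\sigma)\ge\RV/64$.
\end{lemma}
\begin{proof}
Given the past and the set $Z$, the order of $Z$ is uniform. So line~4 of the
idealized run collects at least $\E M(\sigma)/8$ in expectation, and it never
collects more than $\OPT$. The real run agrees with it unless a
$\mathrm{Bin}(n,1/4)$ number of persons exceeds an independent
$\mathrm{Bin}(n,1/2)$ number of spare beds. By Hoeffding's inequality, this has
probability at most $e^{-n/16}$. Finally, each placement of an allocation that
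attains $\RV$ lies in $Z\times B_2$ with probability $1/64$.
\end{proof}

Our first leader rule is \textsc{Pair}. Fix $\lceil n/3\rceil$ disjoint pairs of
beds, each pair within one room. This is possible because every room has at least
two beds. A pair is \emph{good} if it has one bed in $B_1$ and one in $B_2$. Each
person of $Y$ picks a uniformly random pair. If it is good and nobody picked it
before, she takes its bed in $B_1$.

\begin{lemma}\label{lem:pair}
The rule \textsc{Pair} has $\E M(\sigma)\ge2^{-11}\MWM$.
\end{lemma}
\begin{proof}
An edge of a maximum-weight matching has one end in $Y$ and the other in $Z$ with
probability $2^{-7}$. Given this, the first end picks a good pair with probability
$1/8$. Independently, some other person picks the same pair with probability at
most $3/16$. If the pair is good and nobody else picks it, match the second end to
the pair's bed in $B_2$. These choices form a matching between $Z$ and $B_2$.
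\end{proof}

\begin{theorem}\label{thm:small}
If all capacities are between $2$ and $c$, then \textsc{Alg1} with the rule
\textsc{Pair} is $O(c)$-competitive and runs in polynomial time.
\end{theorem}
\begin{proof}
The graph of roommate pairs in any allocation has degree less than $c$. Hence
$W\le2c\cdot\MWM$ by Fact~\ref{fact:degree}. Apply Lemmas~\ref{lem:template}
and~\ref{lem:pair}.
\end{proof}

\section{Online Roommate Matching in Large Rooms}\label{sec:large}
We now give two more leader rules. They use $X$ as a stand-in for the followers and
$G$ as a stand-in for future leaders. Throughout this section we assume $W>0$ and
set
\[
L=\lceil10^5\ln n\rceil .
\]
A \emph{level} is a number $2^i$ with $i\in\mathbb Z$. A \emph{leader} is a triple
$\ell=(y,a,\eta_\ell)$ of a person $y\in V\setminus X$, a bed $a\in B_1$ and a
level. Informally, such a leader is meant to contribute about $L\eta_\ell$, in
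pieces of size at most $\eta_\ell$. A \emph{leader set} is a set of leaders with
distinct persons and distinct beds. We ignore the levels when we use leaders as
placements, and we write $\sigma+\ell$ for $\sigma\cup\{\ell\}$. The \emph{size} of
a leader set is
\[
S(\sigma)=L\sum_{\ell\in\sigma}\eta_\ell .
\]

\subsection{Plans}
Let $\sigma$ be a leader set, let $U\subseteq V\setminus X$, and let $\eta$ be a
level. A \emph{plan} for $(\sigma,U,\eta)$ is a hypothetical completion of
$\sigma$. It consists of:
\begin{itemize}
\item a set $\gamma$ of additional leaders, called \emph{ghosts}, with persons in
$U$ and levels at most $\eta$, such that $\sigma\cup\gamma$ is a leader set;
\item a matching $\tau$ of a subset of $X$ into $B_2$;
\item numbers $s_{\ell x}\in[0,1]$ for $\ell\in\sigma\cup\gamma$ and $x\in X$, equal
to zero if $x$ is unmatched, such that
$\eta_\ell s_{\ell x}\le w(x,\tau(x);\{\ell\})$ for matched $x$, and
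$\sum_x s_{\ell x}\le L$ for every $\ell$.
\end{itemize}
Put $q_\ell=1$ for $\ell\in\sigma$ and $q_\ell=1/L$ for $\ell\in\gamma$. The
\emph{value} of the plan is
\begin{equation}\label{eq:value}
\sum_{x\in X}\ \sum_{\text{levels }\theta}\theta
\Bigl(1-\prod_{\ell:\,\eta_\ell=\theta}(1-q_\ell s_{\ell x})\Bigr)
\;-\;\frac12\sum_{\ell\in\gamma}\eta_\ell .
\end{equation}
We call the first term the \emph{coverage} and the second the \emph{charge}. The
coverage limits what one person of $X$ can receive from one level. This will allow
us to transfer it from $X$ to $Z$.

Let $f_\eta(\sigma,U)$ be the maximum value of a plan. The maximum exists: along a
maximizing sequence, ghosts whose levels tend to zero can be deleted in the limit,
and the remaining data range over a compact set. The function $f_\eta(\sigma,U)$ is
non-negative and non-decreasing in $U$. Write $F(\sigma)=f_\eta(\sigma,\emptyset)$,
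which does not depend on $\eta$.

\begin{lemma}\label{lem:plans}
For every $(\sigma,U,\eta)$,
\begin{equation}\label{eq:basic}
F(\sigma)\le W,\qquad f_\eta(\emptyset,U)\le\min\{W/L,\ n\eta/2\},\qquad
f_\eta(\sigma,U)\le F(\sigma)+f_\eta(\emptyset,U).
\end{equation}
Let $K$ be the set of persons who are ghosts of level $\eta$ in some fixed optimal
plan. Then
\begin{equation}\label{eq:lower-level}
f_{\eta/2}(\sigma,U)\ge f_\eta(\sigma,U)-|K|\eta/2 .
\end{equation}
Further, every ghost $\ell=(g,a,\eta)$ of this plan satisfies
\begin{align}
f_\eta(\sigma,U\setminus\{g\})&\ge f_\eta(\sigma,U)-\eta/2,\label{eq:delete}\\
f_\eta(\sigma+\ell,U\setminus\{g\})&\ge f_\eta(\sigma,U\setminus\{g\})+L\eta/2.
\label{eq:promote}
\end{align}
\end{lemma}
\begin{proof}
The coverage is at most $\sum_{\ell,x}q_\ell\eta_\ell s_{\ell x}$. The leaders and
$\tau$ together form a partial allocation, so $\sum_{\ell,x}\eta_\ell s_{\ell x}\le W$.
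This gives the two bounds that involve $W$. The last bound in~\eqref{eq:basic}
follows by restricting a plan to $\sigma$ and to $\gamma$, and using
$1-zz'\le(1-z)+(1-z')$ for $z,z'\in[0,1]$.

In any plan, the coverage is an affine function of $q_\ell$ with some slope
$\partial_\ell\in[0,L\eta_\ell]$. Deleting a ghost $\ell$ therefore changes the
value by $\eta_\ell/2-\partial_\ell/L\ge-\eta_\ell/2$. Deleting ghosts one at a
time gives the bound $n\eta/2$, as well as~\eqref{eq:lower-level}
and~\eqref{eq:delete}.

In an optimal plan no deletion increases the value, so a ghost $\ell$ of level
$\eta$ has $\partial_\ell\ge L\eta/2$. Moving it from $\gamma$ to $\sigma$
increases the value by $(1-1/L)\partial_\ell+\eta/2\ge L\eta/2$. The result is a
plan for $(\sigma+\ell,U\setminus\{g\},\eta)$. Monotonicity in $U$ now
gives~\eqref{eq:promote}.
\end{proof}

\subsection{From the Sample to the Followers}
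The value $F(\sigma)$ is measured on $X$, and $\sigma$ will be chosen with
knowledge of $X$. The next lemma shows that a small multiple of $S(\sigma)$ pays
for the resulting bias. Define the \emph{certified value}
\[
\cert(\sigma)=\max\{0,\ F(\sigma)-S(\sigma)/16\}.
\]

\begin{lemma}\label{lem:transfer}
Every leader rule that outputs a leader set $\sigma$ satisfies
$\E M(\sigma)\ge\E[\cert(\sigma)]/512-W/n$.
\end{lemma}
\begin{proof}
Fix $B_1$ and $B_2$. For a set $P$ of placements and $\theta>0$, let
$\Gamma(P,\theta)$ be the bipartite graph of all $(x,b)\in V\times B_2$ with
$w(x,b;P)\ge\theta$. Let $\nu$ denote the size of a maximum matching, and let
$\nu_Z$ denote the same with persons restricted to $Z$. Each edge of a fixed
maximum matching has its person in $Z$ independently with probability $1/16$.
By~\eqref{eq:chernoff},
\begin{equation}\label{eq:uniform}
\nu_Z(\Gamma(P,\theta))\ge\nu(\Gamma(P,\theta))/32-6|P|\ln n
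\end{equation}
fails with probability at most $n^{-6|P|}$. It always holds for a graph with no
edges. There are at most $n^{2k}$ sets $P$ with $k$ elements, and each gives at
most $n^2$ different non-empty graphs as $\theta$ varies. Since
$\sum_{k\ge1}n^{2-4k}\le1/n$, inequality~\eqref{eq:uniform} holds for all $P$ and
$\theta$ with probability at least $1-1/n$. Assume that it does.

For a level $\theta$, let $P_\theta$ consist of the leaders of $\sigma$ with level
at least $\theta$, and let $\Gamma_\theta=\Gamma(P_\theta,\theta)$. These graphs
are empty for large $\theta$ and grow as $\theta$ decreases.

Take a plan that attains $F(\sigma)$, and let $t_x$ be the contribution of $x$ to
its coverage. If $t_x>0$, let $\theta$ be the level in $(t_x/4,t_x/2]$. The levels
below $\theta$ contribute at most $\theta/2+\theta/4+\dots=\theta$ to $t_x$, so the
other levels contribute at least $\theta$. Their contribution is at most
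$w(x,\tau(x);P_\theta)$, and hence $(x,\tau(x))\in\Gamma_\theta$. As $\tau$ is a
matching,
\[
F(\sigma)\le4\sum_\theta\theta\,\nu(\Gamma_\theta).
\]

Next we use the greedy construction of \citet{crouch2014}. Go through the levels in
decreasing order, and extend the current matching to a maximal matching $M_\theta$
of $\Gamma_\theta$ restricted to $Z$. Then $|M_\theta|\ge\nu_Z(\Gamma_\theta)/2$.
An edge added at level $\theta$ has weight at least
$\theta=\frac12\sum_{\theta'\le\theta}\theta'$. Therefore
\[
M(\sigma)\ge\frac12\sum_\theta\theta|M_\theta|
\ge\frac14\sum_\theta\theta\,\nu_Z(\Gamma_\theta).
\]
Combining these bounds with~\eqref{eq:uniform} and
$\sum_\theta\theta|P_\theta|=2S(\sigma)/L$, we get
\[
M(\sigma)\ge\frac1{512}\Bigl(F(\sigma)-\frac{1536\ln n}{L}S(\sigma)\Bigr)
\ge\frac{F(\sigma)-S(\sigma)/16}{512}.
\]
Since $M(\sigma)\ge0$, it follows that $M(\sigma)\ge\cert(\sigma)/512$. The
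exceptional event costs at most $W/n$ in expectation, because $\cert(\sigma)\le W$.
\end{proof}

\subsection{Selecting the Leaders}
It remains to select online a leader set with large certified value. The rule
\textsc{Single} handles instances in which one leader is enough. The \emph{score}
of $y\in Y$ is the largest value of $\cert(\{(y,a,\eta)\})$ over $a\in B_1$ and
levels $\eta$, or zero if $B_1$ is empty. It is known when $y$ arrives. The rule
applies Fact~\ref{fact:kp} with one offline vertex and with the scores as weights.
It gives the selected person a bed and level that attain her score.

The main rule, \textsc{Threshold}, uses the two potentials
\begin{align*}
\Phi(\sigma,\eta)&=\eta\ln\Bigl(2^{-|G|}\sum_{U\subseteq G}
 e^{f_\eta(\sigma,U)/\eta}\Bigr),\\
\Psi(\sigma,\eta)&=\Phi(\sigma,\eta)-L\eta(|\sigma|+1)/8 .
\end{align*}
A person $y$ is \emph{acceptable} in the state $(\sigma,\eta)$ if there is a bed
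$a$ such that, for $\ell=(y,a,\eta)$, the set $\sigma+\ell$ is a leader set with one
more element and
\[
\Phi(\sigma+\ell,\eta)\ge\Phi(\sigma,\eta)+L\eta/4 .
\]
This test involves only utilities between $X$ and the persons of $G$ and of
$\sigma+\ell$. It can therefore be carried out when $y$ arrives.

Let $\Lambda=\sup_\eta\Psi(\emptyset,\eta)$. By~\eqref{eq:basic},
$\Psi(\emptyset,\eta)$ tends to $0$ as $\eta\to0$ and to $-\infty$ as
$\eta\to\infty$. So the supremum is attained if it is positive. The rule starts at
a level that attains it, and halves the level whenever doing so costs little
potential.

\begin{algorithm}[ht]
\caption{The leader rule \textsc{Threshold}}
\begin{algorithmic}[1]
\STATE If $\Lambda\le0$, return $\emptyset$. Otherwise choose $\eta_0$ with
$\Psi(\emptyset,\eta_0)=\Lambda$.
\STATE $R\leftarrow\lceil2\log_2n\rceil$, \ $\delta\leftarrow\Lambda/(4R)$, \
$\sigma\leftarrow\emptyset$, \ $\eta\leftarrow\eta_0$
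\WHILE{$\eta>2^{-R}\eta_0$ and $S(\sigma)<8\Lambda$}
\IF{$\Psi(\sigma,\eta/2)\ge\Psi(\sigma,\eta)-\delta$}
\STATE $\eta\leftarrow\eta/2$
\ELSE
\STATE Wait for the next acceptable $y\in Y$. If $Y$ ends first, return $\sigma$.
\STATE Give $y$ a bed $a$ that passes the test, and set
$\sigma\leftarrow\sigma+(y,a,\eta)$.
\ENDIF
\ENDWHILE
\STATE Return $\sigma$. In this case we say that the rule \emph{finishes}.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:finish}
Suppose that $\Lambda\ge W/n$. Then all levels reached by \textsc{Threshold} lie in
$[W/n^4,W]$. If the rule finishes, then $\cert(\sigma)\ge\Lambda/4$.
\end{lemma}
\begin{proof}
By~\eqref{eq:basic}, we have $L\eta_0/8\le\Phi(\emptyset,\eta_0)\le W/L$ and
$\Lambda\le n\eta_0/2$. Thus $2W/n^2\le\eta_0\le W$. The first claim follows
because $2^R\le2n^2$.

Accepting a leader of level $\eta$ raises $\Psi$ by at least $L\eta/8$. All the
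halvings together lower $\Psi$ by at most $R\delta=\Lambda/4$. Using the last bound
in~\eqref{eq:basic}, the final state satisfies
\[
3\Lambda/4+S(\sigma)/8\le\Psi(\sigma,\eta)\le F(\sigma)+\Psi(\emptyset,\eta).
\]
If $S(\sigma)\ge8\Lambda$, we use $\Psi(\emptyset,\eta)\le\Lambda$ and obtain
$F(\sigma)\ge S(\sigma)/8-\Lambda/4\ge S(\sigma)/16+\Lambda/4$. Otherwise
$\eta=2^{-R}\eta_0\le W/n^2$. Then $\Psi(\emptyset,\eta)\le n\eta/2\le\Lambda/2$,
and $F(\sigma)\ge S(\sigma)/8+\Lambda/4$.
\end{proof}

We must now show that the rule does not wait for too long. Let $T$ be the set of
persons who arrive at time $3/16$ or later. The next lemma says that whenever
halving the level would be costly, many persons of $T$ are acceptable.

\begin{lemma}\label{lem:key}
With probability at least $1-1/n$, the following holds for all states
$(\sigma,\eta)$ in which $\eta$ and the levels of $\sigma$ lie in $[W/n^4,W]$. The
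number of acceptable persons in $T$ is at least
\[
\frac{\Phi(\sigma,\eta)-\Phi(\sigma,\eta/2)}{\eta}-5(|\sigma|+1)\ln n .
\]
\end{lemma}
\begin{proof}
Condition on $X$, $B_1$ and $B_2$. Each person outside $X$ now lies in $G$, $Y$ or
$T$ independently, with probabilities $1/15$, $1/15$ and $13/15$. Fix a state
$(\sigma,\eta)$ and write $f(U)=f_\eta(\sigma,U)$.

For each $U\subseteq V\setminus X$, fix an optimal plan, and let $K(U)$ be the set
of persons who are its ghosts of level $\eta$. Let $A(U)$ be the set of persons $y$
outside $X$, $U$ and $\sigma$ for whom there is a leader $\ell=(y,a,\eta)$ such
that $\sigma+\ell$ is a leader set and
\begin{equation}\label{eq:A}
f_\eta(\sigma+\ell,U)\ge f(U)+L\eta/2 .
\end{equation}
None of $f(U)$, $K(U)$ and $A(U)$ depends on $G$. Define a probability distribution
on the subsets of $G$ by
\[
\mu_G(U)=\frac{e^{f(U)/\eta}}{\sum_{U'\subseteq G}e^{f(U')/\eta}},
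\]
and set $\mu_G(U)=0$ if $U\not\subseteq G$. We write $\av{\cdot}$ for an average
over $U\sim\mu_G$.

\medskip\noindent\emph{Step 1: $A(U)$ contains many persons of $G$.}
By the Cauchy--Schwarz inequality, then~\eqref{eq:lower-level}, and then Jensen's
inequality,
\begin{align*}
\Phi(\sigma,\eta/2)
&\ge\eta\ln\Bigl(2^{-|G|}\sum_{U\subseteq G}e^{f_{\eta/2}(\sigma,U)/\eta}\Bigr)\\
&\ge\Phi(\sigma,\eta)+\eta\ln\av{e^{-|K(U)|/2}}
\ \ge\ \Phi(\sigma,\eta)-\frac\eta2\av{|K(U)|}.
\end{align*}
Let $U\subseteq G$ and $g\in K(U)$. Then $g\in A(U\setminus\{g\})\cap G$
by~\eqref{eq:promote}, and $\mu_G(U)\le\sqrt e\,\mu_G(U\setminus\{g\})$
by~\eqref{eq:delete}. The map $(U,g)\mapsto(U\setminus\{g\},g)$ is injective, so
$\av{|K(U)|}\le2\av{|A(U)\cap G|}$. Consequently,
\begin{equation}\label{eq:inside}
\av{|A(U)\cap G|}\ge\frac{\Phi(\sigma,\eta)-\Phi(\sigma,\eta/2)}{\eta}.
\end{equation}

\medskip\noindent\emph{Step 2: $A(U)$ contains almost as many persons of $T$.}
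Let $\xi(U)=|A(U)\cap G|-|A(U)\cap T|$. We claim that
\begin{equation}\label{eq:moment}
\E\av{e^{\xi(U)}}\le1 .
\end{equation}
Fix $U$ and condition on $U\subseteq G$. The persons outside $X\cup U$ remain
independent. With $\beta=(1+13/e)/14<1$, we have
\[
h(G):=\E[e^{\xi(U)}\mid G]=e^{|A(U)\cap G|}\beta^{|A(U)\setminus G|}.
\]
This is a non-decreasing function of $G$, and its conditional mean is
$\bigl((e+1+13/e)/15\bigr)^{|A(U)|}\le1$. On the other hand, $\mu_G(U)$ is
non-increasing in $G\supseteq U$, because only its denominator depends on $G$.
Fact~\ref{fact:harris} gives $\E[\mu_G(U)e^{\xi(U)}]\le\E[\mu_G(U)]$ under the
conditioning. Both integrands vanish when $U\not\subseteq G$, so this also holds
unconditionally. Summing over $U$ proves~\eqref{eq:moment}.

By Jensen's inequality, $\E e^{\av{\xi(U)}}\le1$. By Markov's inequality,
\begin{equation}\label{eq:outside}
\av{|A(U)\cap T|}\ge\av{|A(U)\cap G|}-4(|\sigma|+1)\ln n
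\end{equation}
fails with probability at most $n^{-4(|\sigma|+1)}$. There are at most $n$ levels
in $[W/n^4,W]$, so there are at most $n^{3k+1}$ states with $|\sigma|=k$. Since
$\sum_{k\ge0}n^{-k-3}\le1/n$, inequality~\eqref{eq:outside} holds for all these
states with probability at least $1-1/n$.

\medskip\noindent\emph{Step 3: persons who often lie in $A(U)$ are acceptable.}
Let $\pi_y=\av{\mathbf 1[y\in A(U)]}$. These numbers lie in $[0,1]$, and their sum
over $y\in T$ is $\av{|A(U)\cap T|}$. So at least $\av{|A(U)\cap T|}-1$ persons of
$T$ have $\pi_y\ge1/n$. For each of them, a single bed $a$ satisfies~\eqref{eq:A}
with $\mu_G$-probability at least $n^{-2}$. For $\ell=(y,a,\eta)$, we get
\[
\Phi(\sigma+\ell,\eta)-\Phi(\sigma,\eta)
=\eta\ln\av{e^{(f_\eta(\sigma+\ell,U)-f(U))/\eta}}
\ge\eta\,(L/2-2\ln n)\ge L\eta/4 .
\]
Thus $y$ is acceptable. Together with~\eqref{eq:inside} and~\eqref{eq:outside},
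this proves the lemma.
\end{proof}

\begin{lemma}\label{lem:time}
The probability that $\Lambda\ge W/n$ and \textsc{Threshold} does not finish is at
most $1/4$.
\end{lemma}
\begin{proof}
Whenever the rule is waiting, the test in line~4 has failed. This means that
\[
\Phi(\sigma,\eta)-\Phi(\sigma,\eta/2)>\delta+L\eta(|\sigma|+1)/16 .
\]
Say that the waiting rule is \emph{supplied} if at least $\delta/\eta+L/32$
acceptable persons have not yet arrived. No person of $T$ arrives while the rule
runs, and $L/16-5\ln n\ge L/32$. So if $\Lambda\ge W/n$ and the event of
Lemma~\ref{lem:key} holds, the rule is supplied whenever it waits.

We bound the waiting time without conditioning on that event. Condition only on
$B_1$, $B_2$ and the arrivals before time $1/8$. These determine $\Lambda$, and we
assume $\Lambda\ge W/n$. Let $t^*$ be the first time at which the rule finishes or
waits unsupplied, or $3/16$ if there is no earlier such time. The instance is
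fixed, so $t^*$ is a stopping time of the arrival process.

Consider $Q=\sum_{\ell\in\sigma}\min\{L\eta_\ell,\Lambda\}$. Given the arrivals up
to time $t$, each remaining person arrives at rate $1/(1-t)\ge1$. Before $t^*$, the
expected rate of increase of $Q$ is therefore at least
\[
(\delta/\eta+L/32)\min\{L\eta,\Lambda\}\ge\min\{L\delta,\ L\Lambda/32\}=L\delta,
\]
where we used $R\ge8$. The rule stops once $S(\sigma)\ge8\Lambda$, so
$Q\le9\Lambda$ always. Optional stopping gives $L\delta\,\E[t^*-1/8]\le9\Lambda$,
that is, $\E[t^*-1/8]\le36R/L$. Hence $\P[t^*=3/16]\le576R/L$.

If $t^*<3/16$ and the event of Lemma~\ref{lem:key} holds, the rule has finished.
The probability in the lemma is thus at most $576R/L+1/n\le1/4$.
\end{proof}

\subsection{The Competitive Ratio}
The last lemma shows that one of the three rules suits every instance.

\begin{lemma}\label{lem:start}
Suppose that $\MWM\le2^{-13}W/L$. Then at least one of the following holds.
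\begin{enumerate}
\item[(i)] With probability at least $1/128$, some person of $Y$ has score at least
$2^{-34}W/L$.
\item[(ii)] With probability at least $3/4$, we have $\Lambda\ge2^{-36}W/L$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix an allocation $v\mapsto b(v)$ with mutual utility $W$. Consider the graph of
its roommate pairs with positive utility, weighted by $u$. Let $d_v$ be the
weighted degree of $v$, so that $\sum_vd_v=2W$. If $d_v>0$, let $\eta_v$ be the
level with
\[
2^{-11}d_v/L<\eta_v\le2^{-10}d_v/L .
\]
Each edge is \emph{owned} by its endpoint of larger weighted degree, with ties
broken arbitrarily. An edge owned by $v$ is \emph{light} if its weight is at most
$\eta_v$, and \emph{heavy} otherwise.

A heavy edge has weight above $2^{-11}d_v/L$ for both of its endpoints $v$. So each
person meets at most $2^{11}L$ heavy edges. By Fact~\ref{fact:degree}, the heavy
edges weigh at most $2^{12}L\cdot\MWM\le W/2$ in total. Call $v$ a \emph{hub} if
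$d_v>0$ and the light edges that it owns weigh at least $d_v/8$. The other persons
own light edges of total weight at most $W/4$, so the hubs own light edges of total
weight at least $W/4$. Therefore
\[
H:=\sum_{\text{hubs }v}\eta_v\ge2^{-13}W/L .
\]

Let $X'=\{x\in X:b(x)\in B_2\}$. It contains each person independently with
probability $1/64$. For a hub $v$, consider the numbers $u(v,x)/\eta_v$ over the
light edges $vx$ that it owns. They lie in $[0,1]$ and sum to at least $2^7L$.
By~\eqref{eq:chernoff}, those with $x\in X'$ sum to at least $L$, except with
probability $e^{-L/4}$. With probability at least $1-1/n$ this holds for all hubs;
call this event $\mathcal E$. On $\mathcal E$, choose numbers
$s_{vx}\in[0,u(v,x)/\eta_v]$ with $\sum_xs_{vx}=L$, supported on the light edges
$vx$ owned by $v$ with $x\in X'$. The plans below use these numbers and the
matching $\tau(x)=b(x)$ on $X'$.

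\medskip\noindent\emph{Case 1: some hub $v$ has $L\eta_v>2^{-20}H$.}
With probability at least $1/64-1/n\ge1/128$, the event $\mathcal E$ holds,
$v\in Y$, and $b(v)\in B_1$. The single leader $(v,b(v),\eta_v)$ then has a plan of
value $L\eta_v$. So the score of $v$ is at least
$\frac{15}{16}L\eta_v\ge2^{-34}W/L$, which proves~(i).

\medskip\noindent\emph{Case 2: the largest level $\eta^*$ of a hub has
$L\eta^*\le2^{-20}H$.}
For $U\subseteq G$, let $I(U)$ be the set of hubs $v\in U$ with $b(v)\in B_1$, and
let $H(U)=\sum_{v\in I(U)}\eta_v$. We claim that on $\mathcal E$,
\begin{equation}\label{eq:planted}
f_{\eta^*}(\emptyset,U)\ge2^{-14}H(U).
\end{equation}
For $x\in X'$ and a level $\theta$, let
\[
t_{x\theta}=\frac1L\sum_{v\in I(U):\,\eta_v=\theta}s_{vx}.
\]
Then $\sum_{x,\theta}\theta\,t_{x\theta}=H(U)$. If $t_{x\theta}>0$, some hub $v$ of
level $\theta$ owns an edge to $x$, so $d_x\le d_v<2^{11}L\theta$. It follows that
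$t_{x\theta}\le d_x/(L\theta)\le2^{11}$.

Make each $v\in I(U)$ a ghost $(v,b(v),\eta_v)$ independently with probability
$\zeta=2^{-12}$. Since $\zeta t_{x\theta}\le1/2$, the expected coverage is at least
\[
\sum_{x,\theta}\theta\bigl(1-e^{-\zeta t_{x\theta}}\bigr)
\ge\tfrac34\zeta\sum_{x,\theta}\theta\,t_{x\theta}=\tfrac34\zeta H(U).
\]
The expected charge is $\zeta H(U)/2$. This proves~\eqref{eq:planted}.

By~\eqref{eq:planted} and Jensen's inequality,
$\Phi(\emptyset,\eta^*)\ge2^{-15}H(G)$ on $\mathcal E$. The variable $H(G)$ has
mean $H/64$ and variance at most $\eta^*H/64$. By Chebyshev's inequality, it is
below $H/128$ with probability at most $256\eta^*/H\le2^{-12}$. So with probability
at least $3/4$,
\[
\Lambda\ge\Psi(\emptyset,\eta^*)\ge2^{-22}H-L\eta^*/8\ge2^{-23}H\ge2^{-36}W/L .
\]
This proves~(ii).
\end{proof}

\begin{theorem}\label{thm:main}
Suppose that all capacities are between $2$ and $c$. Then \textsc{Alg1}, with a
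leader rule chosen uniformly from \textsc{Pair}, \textsc{Single} and
\textsc{Threshold}, is $O(\min\{c,\log n\})$-competitive. No bound on its running
time is claimed.
\end{theorem}
\begin{proof}
The bound $O(c)$ follows from Theorem~\ref{thm:small}. For the other bound, we show
that one of the rules has $\E M(\sigma)=\Omega(W/L)$.

If $\MWM>2^{-13}W/L$, this holds for \textsc{Pair} by Lemma~\ref{lem:pair}.
Otherwise Lemma~\ref{lem:start} applies. In case~(i), \textsc{Single} has
$\E[\cert(\sigma)]=\Omega(W/L)$ by Fact~\ref{fact:kp}. In case~(ii), note that
$2^{-36}W/L\ge W/n$ for large $n$. By Lemma~\ref{lem:time}, with probability at
least $1/2$ we have $\Lambda\ge2^{-36}W/L$ and \textsc{Threshold} finishes. So
\textsc{Threshold} has $\E[\cert(\sigma)]=\Omega(W/L)$ by Lemma~\ref{lem:finish}.
In both cases, Lemma~\ref{lem:transfer} gives $\E M(\sigma)=\Omega(W/L)$.

The suitable rule is chosen with probability $1/3$. By Lemma~\ref{lem:template},
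the expected welfare is at least
$\Omega(\RV+W/L)-e^{-n/16}\OPT=\Omega(\OPT/\log n)$.
\end{proof}

The proof never uses that sharing a room is a transitive relation on beds. Hence
Theorem~\ref{thm:main} also holds when mutual utility is earned along the edges of
any known graph on the beds, such as a seating plan. The graph must have a matching
with at least $n/3$ edges, and $c$ is then its maximum degree plus one.

\section{Lower Bounds for Online Roommate Matching}\label{sec:lower}
In this section there are $m$ rooms of capacity $c$, so $n=mc$. Choose an integer
$d$ with $2\le d\le c$ and a number $\varepsilon\in(0,1/2]$ such that
\[
\varepsilon n\ge d\qquad\text{and}\qquad
D:=\lceil2(d/\varepsilon^2)^d\rceil<m .
\]
There are $nD$ \emph{clubs}. Each person belongs to each club independently with
probability $\varepsilon/n$. Two persons have mutual utility $1$ if they share a
club, and $0$ otherwise. All room valuations are zero. The algorithm knows this
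distribution, sees the clubs of each arriving person, and may reject her.

There are enough clubs for the offline solution to use only those that turn out to
be large. An online algorithm cannot tell which clubs will grow.

\begin{lemma}\label{lem:offline}
With probability at least $1-e^{-n/8}$, there are at least $(1-\varepsilon)n/d$
disjoint groups of $d$ persons such that each group is contained in a club.
\end{lemma}
\begin{proof}
Examine the clubs one at a time. Whenever a club has at least $d$ unused persons,
form a group from $d$ of them. Suppose that at least $N=\lceil\varepsilon n\rceil$
persons are unused. Then the next club yields a group with probability at least
\[
\binom Nd\Bigl(\frac\varepsilon n\Bigr)^d\Bigl(1-\frac\varepsilon n\Bigr)^{N-d}
\ge\Bigl(\frac{\varepsilon^2}{d}\Bigr)^d(1-\varepsilon)\ge\frac1D .
\]
If at least $\varepsilon n$ persons are unused at the end, then fewer than $n/2$
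groups were formed. By comparison with $\mathrm{Bin}(nD,1/D)$
and~\eqref{eq:chernoff}, this has probability at most $e^{-n/8}$.
\end{proof}

\begin{lemma}\label{lem:online}
Every online algorithm has expected welfare at most
\[
(1+3\varepsilon)\,\frac{(n-m)\ln m+2n}{\ln(m/D)} .
\]
\end{lemma}
\begin{proof}
Call a pair of a room and a club \emph{active} once the room holds two members of
the club. Let $J$ be the final number of active pairs. The welfare is at most the
sum of $\binom k2$ over the active pairs, where $k$ is the final number of members
of the club in the room.

Condition on the history up to the moment at which a pair becomes active. The
number $N'$ of future members of its club is binomial with mean at most
$\varepsilon$. So the expected contribution of the pair is at most
\[
\E\binom{2+N'}2\le1+2\varepsilon+\varepsilon^2/2\le1+3\varepsilon .
\]
The expected welfare is therefore at most $(1+3\varepsilon)\E J$.

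We bound $J$ for all allocations at once. Completing a partial allocation cannot
decrease $J$, so it suffices to consider partitions $\Pi$ of $V$ into $m$ sets of
size $c$. For fixed $\Pi$, the count $J(\Pi)$ is a sum of $nDm$ independent
indicators. Each has mean at most $\binom c2(\varepsilon/n)^2\le m^{-2}$. Hence
\[
\E\,(m/D)^{J(\Pi)}\le\exp\Bigl(\frac mD\cdot\frac{nD}m\Bigr)=e^n .
\]
There are at most $m^n/m!\le m^{n-m}e^m$ partitions. By Jensen's inequality,
\[
\ln(m/D)\ \E\max_\Pi J(\Pi)\le\ln\sum_\Pi\E\,(m/D)^{J(\Pi)}\le(n-m)\ln m+2n .
\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:lower}
Consider $m$ rooms of capacity $c\ge2$.
\begin{enumerate}
\item[(a)] For $m\ge2^{14}$, every online algorithm has competitive ratio
$\Omega(\min\{c,\log m/\log\log m\})$.
\item[(b)] For fixed $c$ and $m\to\infty$, every online algorithm has competitive
ratio at least $c/2-o(1)$.
\end{enumerate}
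Both statements hold with zero room valuations and $0/1$ mutual utilities, even if
rejections are allowed.
\end{theorem}
\begin{proof}
The persons are independent and identically distributed, so a random arrival order
does not change the distribution of the input. A $\rho$-competitive algorithm has
expected welfare at least $\E[\OPT]/\rho$ on this distribution.

For~(a), let $\varepsilon=1/2$, and let $d$ be the largest integer with $d\le c$
and $2(4d)^d\le\sqrt m$. Then $d\ge2$ and
$d=\Omega(\min\{c,\log m/\log\log m\})$. The rooms can hold
$m\lfloor c/d\rfloor\ge n/(2d)$ groups of $d$ persons. By Lemma~\ref{lem:offline},
\[
\E[\OPT]\ge\frac12\cdot\frac n{2d}\binom d2=\frac{n(d-1)}8 .
\]
Since $D\le\sqrt m$, Lemma~\ref{lem:online} bounds the expected online welfare by
$7n$. Thus $\rho\ge(d-1)/56$.

For~(b), let $d=c$ and fix $\varepsilon$, so that $D$ is a constant. Each group
fills one room, and hence $\E[\OPT]\ge(1-\varepsilon-o(1))\,m\binom c2$. The
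expected online welfare is at most $(1+3\varepsilon+o(1))\,m(c-1)$. Divide these
bounds and let $\varepsilon\to0$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
For rooms of equal capacity $c$ with $2\le c\le n^{1-\alpha}$, where $\alpha>0$ is
fixed, the optimal competitive ratio lies between
$\Omega(\min\{c,\log n/\log\log n\})$ and $O(\min\{c,\log n\})$. The upper bound
rejects nobody, while the lower bound allows rejections. In this range, the option
to reject therefore improves the optimal ratio by a factor of at most
$O(\log\log n)$.

A polynomial-time version of Theorem~\ref{thm:main} is unlikely, even offline.
Take an instance of Densest $k$-Subgraph with $N$ vertices and $k\ge2$. Replace
each vertex by $t=2N^3$ persons, and give utility $1$ to copies of adjacent
vertices. Use one room with $kt$ beds and put all other beds in double rooms. If
the large room holds $z_it$ copies of vertex $i$, it earns $t^2\sum_{ij}z_iz_j$,
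where the sum is over the edges. The double rooms earn at most $t^2/(4N^2)$. Select
each vertex $i$ independently with probability $z_i/4$, and discard the selection
if it has more than $k$ vertices. By Markov's inequality, edge $ij$ is retained
with probability at least $z_iz_j/32$. So a polylogarithmic approximation of the
welfare would give a randomized polylogarithmic approximation of Densest
$k$-Subgraph. The reduction of \citet{manurangsi2017} rules this out in polynomial
time under the randomized Exponential Time Hypothesis.

Three questions remain open. The first is to close the $\log\log n$ gap. The second
is whether $\log n$ can be replaced by $\log m$ in Theorem~\ref{thm:main}, which
matters when there are very few rooms. The third is to find the exact ratio for
small capacities. In particular, Theorem~\ref{thm:lower} gives nothing new for
double rooms.

\end{document}
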